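\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\eu}{\overline{u}}
\newcommand{\like}{\textsc{Like}}
\newcommand{\biased}{\textsc{Biased Priority}}
\newcommand{\shield}{\textsc{Shielded Like}}

\begin{document}

\title{Approximate Envy-freeness versus Approximate Pareto Efficiency in Online Fair Division}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Envy-freeness versus Pareto Efficiency Online}
\institute{}
\maketitle

\begin{abstract}
Items arrive one at a time and must be allocated at once to $n\geq2$ agents with arbitrary non-negative additive utilities. Aleksandrov and Walsh showed that no mechanism is both envy-free and Pareto efficient ex ante. Zeng and Psomas showed that even vanishing additive envy limits efficiency to a factor $1/n$. We study the whole trade-off, in which ex ante envy-freeness is relaxed by any factor $\alpha\in(0,1]$. For strategy-proof mechanisms, the best efficiency factor is exactly $1/(1+(n-1)\alpha)$. No online mechanism, strategy-proof or not, exceeds this value by an additive $1/n$. Both earlier impossibility results follow from our bounds at $\alpha=1$. Finally, for each fixed $\alpha<1$ and large $n$, we give a mechanism that exceeds the strategy-proof optimum by $(1-\alpha-o(1))/n$ when agents bid sincerely.
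\end{abstract}

\section{Introduction}

Many resources have to be handed out before we know what else will become available. A food bank passes on today's donation without seeing tomorrow's. A computing centre assigns an idle machine without knowing which jobs will be urgent next week. In such settings fairness and efficiency conflict, even in expectation. Aleksandrov and Walsh \cite[Theorem~9]{aw} proved that no online mechanism is both envy-free ex ante and Pareto efficient ex ante. A designer will then ask how much of one property must be given up to obtain some of the other. For example, suppose that an agent may value another agent's expected bundle at up to twice their own. Can we now guarantee a constant fraction of efficiency?

To answer such questions, we relax both properties. A mechanism is \emph{$\alpha$-envy-free ex ante} ($\alpha$-EFA) if each agent values their own expected bundle at no less than $\alpha$ times any other. It is \emph{$\beta$-Pareto efficient ex ante} ($\beta$-PEA) if, in hindsight, the expected utilities cannot all be raised by a factor greater than $1/\beta$. We use two mechanisms. \biased\ is a random priority mechanism that favours one agent. \shield\ is new. It favours a small, changing set of agents, and compensates those who are in danger of envying them.

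We prove three main results. Throughout the paper, we write
\[
\beta_0=\frac{1}{1+(n-1)\alpha}.
\]
First, for all $n\geq2$ and $\alpha\in(0,1]$, a strategy-proof, $\alpha$-EFA and $\beta$-PEA mechanism exists iff $\beta\leq\beta_0$ (Theorem~\ref{thm:sp}). Second, \emph{every} $\alpha$-EFA and $\beta$-PEA online mechanism satisfies
\[
\beta\leq\min\Big\{\frac{\beta_0}{\alpha},\ \frac{1+\alpha}{1+\alpha n}\Big\}<\beta_0+\frac1n
\]
(Theorem~\ref{thm:main}). The answer to the question above is therefore no: constant efficiency requires an envy factor $1/\alpha$ that is linear in $n$. Third, an additive term of order $1/n$ is needed in this bound. For fixed $\alpha<1$, large $n$ and sincere bids, \shield\ is $\alpha$-EFA and has efficiency at least $\beta_0+(1-\alpha-o(1))/n$ (Theorem~\ref{thm:shield}). We also find the exact trade-off when proportionality replaces envy-freeness (Theorem~\ref{thm:prop}).

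\section{Related Work}

We use the model of \cite{aagw,aw}. Its basic mechanism, \like, gives each item to a uniformly random agent among those who bid positively for it. The strongest earlier form of the impossibility result that we know is due to Zeng and Psomas \cite[Theorem~5.1]{zp}; see also the journal version \cite{bkppz}. For $m$ items with utilities in $[0,1]$, they show that no mechanism with expected envy $o(m)$ is $(1/n+\eps)$-PEA, for any $\eps>0$. Their theorem does not cover any $\alpha<1$, since envy may then grow linearly in $m$. It is the case $\alpha=1$ of our Corollary~\ref{cor:horizon}. We take the definition of approximate efficiency from them, and they attribute it to Ruhe and Fruhwirth.

Gkatzelis, Psomas and Tan \cite{gpt} observe that exact proportionality essentially forces every item to be split equally, and they avoid this by normalizing utilities. Banerjee et al.\ \cite{bggj} show that, without predictions, online mechanisms lose a factor linear in $n$ in Nash welfare. This does not by itself limit Pareto efficiency, as a dictatorship is efficient and can have zero Nash welfare. Yang et al.\ \cite{ylgk} bound multiplicative envy and the loss in Nash welfare when the ratios between an agent's non-zero utilities are bounded. We make no such assumption. Other recent work \cite{ctw,nt} concerns approximate fairness of the realized allocation.

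We borrow several ideas. Lemma~\ref{lem:step} is a special case of the characterization of strategy-proofness in \cite[Theorem~1]{aw}. Presenting ever more valuable items while dropping one poorly served agent at a time, as we do in Lemma~\ref{lem:extend} and Corollary~\ref{cor:short}, comes from the lower bound in \cite{bggj}. That paper also combines an equal share with a greedy share and certifies efficiency by duality. Splitting an item at the moment when a threshold is reached appears in \cite{gpt}.

\section{Online and Approximate Fair Division}

An \emph{instance} has agents $N=\{1,\ldots,n\}$, where $n\geq2$, and a finite sequence of items $o_1,\ldots,o_m$. Agent $i$ has utility $u_{ij}\geq0$ for $o_j$, and \emph{likes} it if $u_{ij}>0$. The instance is fixed before any random choice is made. An \emph{online mechanism} gives $o_j$ to $i$ with a probability $p_{ij}$ that depends only on the bids for $o_1,\ldots,o_j$. It is \emph{non-wasteful} if each item that receives a positive bid goes to a positive bidder. Our two mechanisms are non-wasteful, but our impossibility results assume only that $\sum_ip_{ij}\leq1$. Bids are sincere unless we say otherwise. We write
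\[
V_i=\sum_{j=1}^m u_{ij},\qquad \eu_{ik}=\sum_{j=1}^m p_{kj}u_{ij},\qquad x_{ik}=\eu_{ik}/V_i\quad(\text{if }V_i>0).
\]
Let $\alpha,\beta\in(0,1]$. Each of the following properties is required on every instance.

\begin{definition} (SP)
A mechanism is \emph{strategy-proof} if no agent can raise their expected utility by changing their sequence of bids while the others bid sincerely.
\end{definition}

\begin{definition} (EFA, PROP)
A mechanism is \emph{$\alpha$-EFA} if $\eu_{ii}\geq\alpha\eu_{ik}$ for all $i,k\in N$. It is \emph{$\alpha$-proportional ex ante ($\alpha$-PROP)} if $\eu_{ii}\geq\alpha V_i/n$ for all $i\in N$.
\end{definition}

\begin{definition} (PEA)
A mechanism is \emph{$\beta$-PEA} if no lottery over allocations gives every agent $i$ an expected utility strictly greater than $\eu_{ii}/\beta$.
\end{definition}

Pareto efficiency ex ante implies $1$-PEA. The requirement is a mild one: it holds on any instance in which a single agent has $\eu_{ii}\geq\beta V_i$. Our impossibility proofs always exhibit a deterministic improving allocation, so they also apply if ``lottery over allocations'' is replaced by ``allocation''.

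We record two facts for later use. Fix $\eps\in(0,1)$. A set $W\subseteq N$ is \emph{$\eps$-separated} in an instance if its members can be given disjoint bundles such that each $i\in W$ values theirs at more than $(1-\eps)V_i$. The instance is $\eps$-separated if $N$ is. On such an instance, a $\beta$-PEA mechanism must satisfy
\begin{equation}\label{eq:rich}
x_{ii}\geq(1-\eps)\beta\quad\text{for some }i\in N.
\end{equation}
Item $o_j$ is \emph{dominant} for $i$ if $u_{ij}>(1-\eps)\sum_{h\leq j}u_{ih}$. In that case, on the instance $o_1,\ldots,o_j$ and for all $k\in N$, an $\alpha$-EFA mechanism satisfies
\begin{equation}\label{eq:dom}
|x_{ik}-p_{kj}|<\eps\qquad\text{and hence}\qquad p_{ij}\geq\alpha p_{kj}-2\eps.
\end{equation}

\section{Two Mechanisms}\label{sec:mech}

The first mechanism is a weighted form of \textsc{Online Random Priority} \cite{aw}. The second one is a perturbation of \like.

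\begin{itemize}
\item \biased\ with parameter $\gamma\in(0,1]$: before the first round, each agent draws an independent exponential random variable. Its rate is $1$ for agent~$1$ and $\gamma$ for the others. Every item goes to the positive bidder with the smallest draw.

\item \shield: item $o_j$ is spread over the time interval $[j-1,j)$. At time $t$, agent $i$ has a \emph{rate} $a_i(t)\geq1$, and the rates sum to at most a constant $C$. Each agent $i$ who likes $o_j$ is assigned probability $\frac1C\int_{j-1}^ja_i(t)\,dt$. The remaining probability is divided equally among these agents. We specify the rates in Section~\ref{sec:pe}.
\end{itemize}

\begin{example}\label{ex:diag}
Take three agents and three items, with $u_{ii}=1$ and $u_{ij}=\tau>0$ for $i\neq j$. \like\ gives each agent expected utility $(1+2\tau)/3$. \biased\ with $\gamma=1/2$ gives $(1+2\tau)/2$ to agent~$1$ and $(1+2\tau)/4$ to each other agent. For small $\tau$, allocating each $o_i$ to agent $i$ nearly triples every utility under \like. It does not even double the utility of agent~$1$ under \biased. \qed
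\end{example}

\section{Strategy-Proofness}

We start with strategy-proof mechanisms, for which we obtain the exact trade-off. We need one consequence of strategy-proofness.

\begin{lemma}[\cite{aw}]\label{lem:step}
Suppose that two instances differ only in the utilities of agent $i$, and that these are positive in both. Then a strategy-proof mechanism gives $i$ the same probability for each item in the two instances.
\end{lemma}

\begin{proof}
Otherwise, cut both instances after the first item for which the probabilities of $i$ differ. In the instance with the lower probability, $i$ gains by reporting their utilities from the other one. \qed
\end{proof}

The lemma still lets an agent's bids move probability between the \emph{other} agents. We therefore cannot assume that the mechanism is a fixed lottery. Instead, we consider an instance in which as few agents as possible are well served.

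\begin{theorem}\label{thm:sp}
Let $n\geq2$ and $\alpha,\beta\in(0,1]$. There is a strategy-proof, $\alpha$-EFA and $\beta$-PEA online mechanism iff $\beta\leq\beta_0$. \biased\ with $\gamma=\alpha$ attains $\beta_0$, and every allocation that it returns is Pareto efficient.
\end{theorem}

\begin{proof}
Consider \biased\ with $\gamma=\alpha$. Once the draws are fixed, it is a serial dictatorship. Sincere bidding then wins an agent every item that they like and no earlier agent likes, which is the best they can do. The resulting allocation maximizes the utilities lexicographically, so it is Pareto efficient. The agents who like an item receive it with probabilities proportional to the rates of their draws. Hence $p_{ij}\geq\alpha p_{kj}$ whenever $i$ likes $o_j$, and $\eu_{11}\geq\beta_0V_1$. The mechanism is thus $\alpha$-EFA and $\beta_0$-PEA.

Conversely, take a mechanism with the three properties. Fix $\eps\in(0,1)$ and let $\theta=(1-\eps)\beta$. Call $i$ \emph{rich} if $x_{ii}\geq\theta$, and \emph{poor} otherwise. There are $\eps$-separated instances with all utilities positive, as in Example~\ref{ex:diag}. Among these, choose an instance $I$ with the fewest rich agents. By \eqref{eq:rich}, it has a rich agent $k$.

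Let $t_0=\lceil2/\eps\rceil$ and $T\geq t_0$. Form $I'$ by appending $T$ items to $I$. Agent $k$ values each of them as much as all of $I$. Every other agent values each at $\tau>0$. We take $\tau$ so small that, after each new item, these other agents still value their separating bundles from $I$ at more than a fraction $1-\eps$ of their totals, and those who were poor in $I$ are still poor. For $i\neq k$, form $I^i$ from $I'$ by changing only the utilities of $i$, so that each new item is dominant for $i$. Let $P_\ell(t)$ and $P^i_\ell(t)$ be the sums of the probabilities of agent $\ell$ for the first $t$ new items in $I'$ and $I^i$, respectively. By Lemma~\ref{lem:step}, $P_i=P^i_i$.

After $t\geq t_0$ new items, the first $t-1$ of them carry a fraction $\frac{t-1}{t+1}>1-\eps$ of the total of $k$. So $I'$ is $\eps$-separated. No poor agent has become rich, so $k$ is rich in $I'$ by the choice of $I$. This gives $1+P_k(T)\geq\theta(T+1)$, and hence $P_k(T)\geq\theta T-1$.

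Now fix $i\neq k$ and let $\rho=\alpha\theta-2\eps$. We show by induction that $P_i(t)\geq\rho t-t_0$ for all $t\leq T$. This is trivial for $t\leq t_0$. For $t>t_0$, cut $I^i$ after $t$ new items. The result is $\eps$-separated: give the last item to $i$, the other new items to $k$, and the old bundles to the rest. If both $i$ and $k$ were poor in it, it would have fewer rich agents than $I$. So one of two cases applies.
\begin{itemize}
\item Agent $k$ is rich. Then $P^i_k(t)\geq\theta t-1$ as above. Summing \eqref{eq:dom} over the new items gives $P_i(t)\geq\alpha P^i_k(t)-2\eps t\geq\rho t-1$.
\item Agent $i$ is rich. Then \eqref{eq:dom} gives $P_i(t)-P_i(t-1)\geq\theta-\eps\geq\rho$, and we apply the induction hypothesis.
\end{itemize}
Summing over the agents in $I'$, we get $T\geq\theta T-1+(n-1)(\rho T-t_0)$. Letting $T\to\infty$ and then $\eps\to0$ yields $1\geq\beta+(n-1)\alpha\beta$. \qed
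\end{proof}

In short, if strategy-proofness is required, then no use of the history or of the sizes of the bids improves on the guarantee of one biased draw.

\section{Envy-Freeness}

We now drop strategy-proofness and ask what fairness alone costs. When $\alpha<1$, a mechanism can build up slack in the envy constraints and spend it later, so we cannot argue one item at a time. We use two constructions. In the first, the agents' utilities grow at very different speeds. We write $x_{ik}(t)$ for the value of $x_{ik}$ after $t$ items.

\begin{lemma}\label{lem:scales}
For each $\eps\in(0,1)$, there are an integer $L$ and an infinite sequence of items with the following properties.
\begin{enumerate}
\item[(i)] Each agent's utilities are positive and strictly increasing, and every item is dominant for agent~$1$.
\item[(ii)] Every prefix with at least $L$ items is $\eps$-separated.
\item[(iii)] For every online mechanism, there are $q_1,\ldots,q_n\geq0$ with $\sum_kq_k\leq1$ such that, along some sequence $T\to\infty$, both $\frac1T\sum_{t\leq T}p_{kt}$ and $\frac1T\sum_{t\leq T}x_{ik}(t)$ tend to $q_k$ for all $i,k\in N$.
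\end{enumerate}
In particular, every online mechanism has $\sum_ix_{ii}\leq1+\eps$ on some $\eps$-separated instance.
\end{lemma}

\begin{proof}
Put $\ell_0=0$, $\ell_1=1$ and $r_1=2/\eps$. For $i=2,\ldots,n$, choose $r_i>1$ close to $1$, and then a large integer $\ell_i>\ell_{i-1}$, so that
\[
r_i^{-\ell_{i-1}}-r_i^{-\ell_i}>1-\eps.
\]
This inequality also holds for $i=1$. Let $u_{ij}=r_i^j$ and $L=\ell_n$. Item $o_t$ carries a fraction $s_{it}=(1-r_i^{-1})/(1-r_i^{-t})$ of the total of $i$ for the first $t$ items. As $s_{1t}>1-\eps$, we have (i).

For $t\geq L$, give $i$ the items $o_j$ with $t-\ell_i<j\leq t-\ell_{i-1}$. These bundles are disjoint. That of $i$ carries a fraction $(r_i^{-\ell_{i-1}}-r_i^{-\ell_i})/(1-r_i^{-t})>1-\eps$ of their total. This proves (ii).

For (iii), choose a sequence $T\to\infty$ along which the averages of $p_{kt}$ converge for all $k$, and call the limits $q_k$. For $t\geq2$,
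\[
x_{ik}(t)-x_{ik}(t-1)=s_{it}\,\big(p_{kt}-x_{ik}(t-1)\big).
\]
The left side telescopes, all terms are bounded, and $s_{it}\to1-r_i^{-1}>0$. Hence $\sum_{t=2}^T(p_{kt}-x_{ik}(t-1))=o(T)$, which gives (iii). The averages of $\sum_ix_{ii}(t)$ then tend to $\sum_iq_i\leq1$, so the last claim follows from (ii). \qed
\end{proof}

This construction already settles the case of proportionality.

\begin{theorem}\label{thm:prop}
Let $n\geq2$ and $\alpha,\beta\in(0,1]$. There is an $\alpha$-PROP and $\beta$-PEA online mechanism iff $\beta\leq1-(n-1)\alpha/n$. A strategy-proof mechanism attains this bound.
\end{theorem}

\begin{proof}
\biased\ with $\gamma=\alpha/(n-(n-1)\alpha)$ gives agent~$1$ each item that they like with probability at least $1-(n-1)\alpha/n$. It gives every agent each item that they like with probability at least $\alpha/n$. Conversely, on the instance from the last claim of Lemma~\ref{lem:scales}, \eqref{eq:rich} gives $(1-\eps)\beta+(n-1)\alpha/n\leq1+\eps$. Let $\eps\to0$. \qed
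\end{proof}

Thus half of the proportional share is compatible with an efficiency factor above $1/2$. Envy-freeness is much more expensive, as our second construction shows. It forces the mechanism to keep serving one agent with items that the poorly served agents also like.

\begin{lemma}\label{lem:extend}
Consider an $\alpha$-EFA and $\beta$-PEA online mechanism. Let $\eps\in(0,1)$ be such that $\theta=(1-\eps)\beta-\eps>0$. Suppose that $W$ is $\eps$-separated in an instance $I$, and that $x_{ii}<\theta$ for all $i\in W$. Then
\[
\sum_{i\in W}(\theta-x_{ii})\leq\frac{1-\theta}{\alpha}+(n+1)\eps.
\]
The two properties of the mechanism are needed only on $I$ and its extensions by at most $1/(\alpha\eps)+n+1$ items.
\end{lemma}

\begin{proof}
In this proof, $V_i$ and $x_{ii}$ refer to $I$. Call the agents in $N\setminus W$ \emph{outsiders}. All agents start \emph{active}. While some member of $W$ and some outsider are active, append an item. It is worth $\eps V_i$ to each active $i\in W$, is dominant for each active outsider, and is worth $0$ to everybody else. Then do the following.
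\begin{itemize}
\item Deactivate each $i\in W$ whose expected utility has reached $\theta V_i$.
\item If some active outsiders receive the item with probability below $\theta$, deactivate exactly one of them and \emph{reserve} the item for that agent.
\end{itemize}
These rules use probabilities and not realized allocations, so they define a fixed instance. At most $n$ items are reserved. An active outsider has received each unreserved new item with probability at least $\theta$.

Suppose that a $T$-th item is appended. Just before this, some $i\in W$ and some outsider $k$ are active, and so
\[
\theta V_i>\eu_{ii}\geq\alpha\eu_{ik}\geq\alpha\theta\eps V_i\,(T-1-n).
\]
The process therefore stops after some number $T<1/(\alpha\eps)+n+1$ of new items.

Suppose that no outsider is active at the end. By \eqref{eq:dom}, each outsider's expected utility is less than a fraction $\theta+\eps=(1-\eps)\beta$ of their final total. Their reserved item is worth more than a fraction $1-\eps$ of that total. Each $i\in W$ has expected utility below $(\theta+\eps)V_i=(1-\eps)\beta V_i$, and has a bundle in $I$ worth more than $(1-\eps)V_i$. These bundles and the reserved items are disjoint. This contradicts $\beta$-PEA.

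Hence some outsider is active at the end, and all members of $W$ are inactive. The probabilities of each $i\in W$ for the new items thus sum to at least $(\theta-x_{ii})/\eps$. Those of the active outsider sum to at least $\theta(T-n)$. It follows that
\[
\sum_{i\in W}(\theta-x_{ii})\leq\eps\big((1-\theta)T+\theta n\big),
\]
and the bound on $T$ completes the proof. \qed
\end{proof}

We can now prove the general impossibility result.

\begin{theorem}\label{thm:main}
Let $n\geq2$ and $\alpha,\beta\in(0,1]$. If an online mechanism is $\alpha$-EFA and $\beta$-PEA, then
\begin{equation}\label{eq:main}
\beta\leq\min\Big\{\frac{\beta_0}{\alpha},\ \frac{1+\alpha}{1+\alpha n}\Big\}.
\end{equation}
In particular, $\beta<\beta_0+1/n$ and $\beta<1.62\,\beta_0$.
\end{theorem}

\begin{proof}
We begin with the second term of the minimum. For small $\eps$, Lemma~\ref{lem:scales} gives an $\eps$-separated instance with $\sum_ix_{ii}\leq1+\eps$. Let $\theta=(1-\eps)\beta-\eps$ and $W=\{i:x_{ii}<\theta\}$. By Lemma~\ref{lem:extend},
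\[
n\theta-1-\eps\leq\sum_{i\in N}(\theta-x_{ii})\leq\sum_{i\in W}(\theta-x_{ii})\leq\frac{1-\theta}{\alpha}+(n+1)\eps.
\]
As $\eps\to0$, this becomes $n\beta-1\leq(1-\beta)/\alpha$, that is, $\beta\leq(1+\alpha)/(1+\alpha n)$.

For the first term, we apply the classical partial-sum proof of the one-sided maximal inequality to the sequence of Lemma~\ref{lem:scales}. Let $\theta'=(1-\eps)\beta$, $f_j=\max_kp_{kj}$ and $F(t)=\sum_{j\leq t}(f_j-\theta')$. For each $t\geq L$, \eqref{eq:rich} gives an agent $i$ with
\[
0\leq\sum_{j=1}^tu_{ij}(f_j-\theta')=\sum_{h=1}^t(u_{ih}-u_{i,h-1})\big(F(t)-F(h-1)\big),
\]
where $u_{i0}=0$. The coefficients $u_{ih}-u_{i,h-1}$ are positive, so $F(t)\geq F(t')$ for some $t'<t$. Also, $F(t)\geq-L$ for $t<L$. By induction, $F(t)\geq-L$ for all $t$.

Every item is dominant for agent~$1$, so \eqref{eq:dom} gives $p_{1j}\geq\alpha f_j-2\eps$. Averaging, we obtain $q_1\geq\alpha\theta'-2\eps$. Averaging $x_{ii}(t)\geq\alpha x_{i1}(t)$, we obtain $q_i\geq\alpha q_1$ for every $i$. Hence $1\geq\sum_iq_i\geq(\alpha\theta'-2\eps)/\beta_0$. Letting $\eps\to0$ proves \eqref{eq:main}.

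Finally, $1/(1+\alpha n)<\beta_0$, $\alpha/(1+\alpha n)<1/n$ and $\min\{1/\alpha,1+\alpha\}\leq(1+\sqrt5)/2$. These give the last two claims. \qed
\end{proof}

At $\alpha=1$, we get $\beta\leq1/n$, which contains \cite[Theorem~9]{aw}. Our constructions use unbounded utilities and an unknown number of items. Neither feature is essential, and the bound also holds in the setting of \cite{zp}.

\begin{corollary}\label{cor:horizon}
Fix $n$, $\alpha$, $\beta$ and a non-negative function $e(m)=o(m)$. Suppose that, for all large $m$, there is an online mechanism $\mathcal A_m$ for instances with exactly $m$ items and utilities in $[0,1]$ whose final outcome is $\beta$-PEA and satisfies $\eu_{ii}\geq\alpha\eu_{ik}-e(m)$ for all $i,k$. Then \eqref{eq:main} holds.
\end{corollary}

\begin{proof}
Choose integers $M=M(m)\leq m$ with $M\to\infty$ and $M^2e(m)/m\to0$. Let $K=\lfloor m/M\rfloor$. Take an instance with at most $M$ items and utilities at most $M$. Replace each item by $K$ consecutive copies, divide all utilities by $M$, and pad with worthless items up to length $m$. Let $p^m_{ij}$ be the average probability with which $\mathcal A_m$ gives a copy of $o_j$ to $i$. This depends only on the utilities for $o_1,\ldots,o_j$. Define $p^m$ arbitrarily on all other finite sequences of utility vectors.

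Each $p^m$ is a point in a product of compact sets, one for each finite sequence. By Tychonoff's theorem, the $p^m$ have a cluster point $p$. Allocating items independently according to $p$ is an online mechanism. On any fixed instance, a subsequence of the $p^m$ converges to $p$.

On that instance, $p^m$ violates $\alpha$-EFA by at most $Me(m)/K$, which tends to $0$. So $p$ is $\alpha$-EFA. Suppose that some lottery gave every agent more than $1/\beta$ times their utility under $p$. It would then do so under $p^m$ for some large $m$. Giving all copies of each item to its recipient in this lottery would contradict the efficiency of $\mathcal A_m$. So $p$ is $\beta$-PEA, and Theorem~\ref{thm:main} applies. \qed
\end{proof}

The instances of Lemma~\ref{lem:scales} are long. If we accept a worse constant, then short instances suffice.

\begin{corollary}\label{cor:short}
If an online mechanism is $\alpha$-EFA and $\beta$-PEA on all instances with at most $3n/\alpha$ items, then $\beta\leq9/(\alpha(n-1))$.
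\end{corollary}

\begin{proof}
Let $\eps=1/n$ and $\theta=(1-\eps)\beta-\eps$, so that $(n-1)\beta=n\theta+1$. If $\theta\leq3/n$, we are done. Otherwise, start with $W=\emptyset$ and repeat the following step $\lceil n/2\rceil$ times. Present an item that is dominant for all agents outside $W$ and worthless to those in $W$. Then add to $W$ an outside agent with the least probability for it.

Each such probability is at most $2/n$. So $W$ is $\eps$-separated and, by \eqref{eq:dom}, $x_{ii}<3/n$ for $i\in W$. Lemma~\ref{lem:extend} gives $\frac n2(\theta-\frac3n)\leq\frac1\alpha+\frac32$. Hence $(n-1)\beta\leq2/\alpha+7\leq9/\alpha$. We have used at most $\lceil n/2\rceil+n/\alpha+n+1\leq3n/\alpha$ items. \qed
\end{proof}

In short, the guarantee of \biased\ is within an additive $1/n$ of that of any equally fair mechanism, for every $n$ and $\alpha$.

\section{Pareto Efficiency}\label{sec:pe}

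One might now expect $\beta_0$ to be optimal for all mechanisms. This is so when $\alpha=1$, by Theorem~\ref{thm:main}. It is also so when $n=2$. Indeed, sharing any unassigned probability equally preserves $\alpha$-EFA and $\beta$-PEA. After this change, $\alpha$-EFA implies $\frac{2\alpha}{1+\alpha}$-PROP, and Theorem~\ref{thm:prop} gives $\beta\leq1/(1+\alpha)$. However, $\beta_0\leq1/(\alpha n)$, and the next theorem shows that we can do better with many agents.

\begin{theorem}\label{thm:shield}
For every $\alpha\in(0,1)$ and $\delta\in(0,1)$, there is $n_0$ such that, for all $n\geq n_0$ and with sincere bids, \shield\ with suitable parameters is $\alpha$-EFA and $\beta$-PEA for
\[
\beta=\frac1n\Big(\frac1\alpha+1-\alpha-\delta\Big).
\]
\end{theorem}

The idea is to maintain a weighted set of agents who cannot all be improved by much. Keeping them in this state creates envy, so we can afford it only until many agents have seen a good deal of new value. By then, however, either we have been able to favour a new set of agents, or many agents have been competing for the same items. In both cases, a new weighted set can take over.

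\subsubsection*{Parameters.}
Let $b=1/\alpha+1-\alpha$. Then
\begin{equation}\label{eq:b}
1<\alpha b<b,\qquad b-1/\alpha=1-\alpha,\qquad 1/\alpha-\alpha b=(1-\alpha)(b-1).
\end{equation}
Fix $\eps\in(0,\frac1{2b}]$ so small that $c=(1-2\eps)b>1$. Note that $b-c=2b\eps\leq1$. Put
\[
J=1+\Big\lceil\frac{\log_{1+\eps}(1/\eps)}{\eps}\Big\rceil,\quad
D=\Big\lceil\frac{2J}{\eps^3}\Big\rceil,\quad
R=\frac{D(D+1)}{\eps^2},\quad
C=(1+8b\eps)n.
\]
We assume that $n\geq2JR/\eps$. This implies $D+1\leq\eps n$ and $n-R\geq D$.

At each time, an agent is \emph{boosted} (rate $b$), \emph{shielded} (rate $\alpha b$) or \emph{ordinary} (rate $1$). Write $u_i(t)=u_{ij}$ for $t\in[j-1,j)$, and let
\[
V_i(t)=\int_0^tu_i,\qquad U_i(t)=\int_0^tu_ia_i,\qquad B_{ik}(t)=\int_0^tu_i\cdot\mathbf 1[k\text{ is boosted}].
\]

\subsubsection*{The rates.}
Let $j_0$ be the first round by which every agent has liked some item. Let $i_0$ be an agent who liked no item before $o_{j_0}$. All agents are ordinary until time $j_0-1+\eps$. From then on, all $V_i(t)$ are positive. We divide the remaining time into \emph{epochs}, and each epoch into \emph{phases}. Each epoch has a non-zero weight vector $w\geq0$. The first epoch has $w_{i_0}=1$ and all other weights $0$.

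Consider a time $t$ in a phase that began at time $s$, within an epoch that began at time $r$. Write $V_i(t)=V_i(r)+g_i(t)+h_i(t)$, where $h_i(t)$ is the integral of $u_i$ over the part of $[r,t]$ in which $i$ is boosted. We use the following terms, and break ties by index.
\begin{itemize}
\item Agent $i$ is a \emph{critic} of $k$ in this phase if $B_{ik}(s)>\eps V_i(s)$. An agent is \emph{eligible} in this phase if they have at most $\eps n/D$ critics.
\item The \emph{leaders} are the $D$ eligible agents with the largest values of $u_i(t)/V_i(s)$.
\item The \emph{champion} is the agent of positive weight with the largest value of $w_iu_i(t)$.
\item Agent $i$ is a \emph{mover} if $V_i(t)\geq(1+\eps)V_i(s)$.
\item Agent $i$ is \emph{ripe} if $g_i(t)+(b-c)h_i(t)\geq(c-1)V_i(r)$.
\end{itemize}
The leaders and the champion are boosted. Any other agent $i$ is shielded if $i$ is a mover, is ripe, is a critic of a current leader, or has $B_{ik}(r)>2\eps V_i(r)$ for the current champion $k$. The rest are ordinary. Let
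\[
H(t)=\int_s^t\ \sum_{i\text{ is a leader at }y}\frac{u_i(y)}{V_i(s)}\,dy.
\]
The phase ends at the first time $t$ at which one of the following conditions holds. If several hold, we use the first one listed. Weights that are not specified are $0$.
\begin{enumerate}
\item[(a)] $H(t)=n/\eps$. A new epoch begins, with $w_i=1/V_i(s)$ for each eligible agent $i$.
\item[(b)] At least $\eps n$ agents are ripe. A new epoch begins, with $w_i=1/V_i(t)$ for each ripe agent $i$ who was eligible in every phase of the epoch just ended.
\item[(c)] At least $2\eps n$ agents are movers. A new phase of the same epoch begins.
\end{enumerate}
The rates in $[j-1,j)$ depend only on $o_1,\ldots,o_j$, so the mechanism is online. We check in turn that it is feasible, fair and efficient.

\begin{lemma}\label{lem:feasible}
In each phase, at most $R$ agents are not eligible. Each epoch has at most $J$ phases. The rates are well defined, change finitely often in each round, and sum to at most $C$.
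\end{lemma}

\begin{proof}
At most $D+1$ agents are boosted at a time, so $\sum_kB_{ik}(s)\leq(D+1)V_i(s)$. Each agent is thus a critic of at most $(D+1)/\eps$ agents. Counting pairs, at most $\frac{n(D+1)/\eps}{\eps n/D}=R$ agents are not eligible. In particular, $D$ leaders exist.

If $i$ is not ripe, then $2b\eps(g_i+h_i)\leq g_i+(b-c)h_i<bV_i(r)$, and so $V_i(t)\leq V_i(r)/\eps$. Within an epoch, an agent can therefore be an unripe mover at the end of at most $\log_{1+\eps}(1/\eps)$ phases. A phase that ends by (c) has more than $\eps n$ unripe movers at its end. So an epoch has at most $J-1$ such phases, and at most $J$ phases in all. It follows that rule (b) gives positive weight to at least $\eps n-JR\geq\eps n/2$ agents.

Each completed epoch multiplies some $V_i$ by at least $c>1$. In case (a), some $V_i$ is multiplied by at least $1/\eps\geq c$. In case (b), the claim holds for every ripe agent. So only finitely many epochs meet any one round. Within one phase and one round, the rates change only when an agent becomes a mover or becomes ripe. Each of these happens at most once per agent.

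During a phase, there are fewer than $2\eps n$ movers, fewer than $\eps n$ ripe agents, and at most $\eps n$ critics of current leaders. It remains to count the agents $i$ with $B_{ik}(r)>2\eps V_i(r)$ for the champion $k$. In the first epoch, there are none. In a later epoch, $k$ was eligible in the phase $[s',r)$ that ended the preceding epoch. If such an agent $i$ was not a critic of $k$ in that phase, then
\[
V_i(r)-V_i(s')\geq B_{ik}(r)-B_{ik}(s')>\eps V_i(s').
\]
So $i$ became a mover in that phase strictly before time $r$, which fewer than $2\eps n$ agents did. Adding the critics of $k$, we count at most $3\eps n$ agents. Altogether, at most $7\eps n+D+1\leq8\eps n$ agents are not ordinary. The rates sum to at most $n+8\eps nb=C$. \qed
\end{proof}

\begin{lemma}\label{lem:fair}
\shield\ is $\alpha$-EFA.
\end{lemma}

\begin{proof}
Fix $i\neq k$, and let $S(t)=\int_0^tu_i\cdot(a_i/\alpha-a_k)$. For an item that $i$ likes, $i$ receives at least as much of the remaining probability as $k$. Hence $\eu_{ii}-\alpha\eu_{ik}\geq\alpha S(m)/C$, and it suffices to prove that $S\geq0$.

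Call a time \emph{exposed} if $k$ is boosted and $i$ is ordinary. By \eqref{eq:b}, the quantity $a_i/\alpha-a_k$ equals $-(1-\alpha)$ at exposed times. It is non-negative at all other times, and is at least $(1-\alpha)(b-1)$ when $k$ is not boosted. Let $Z(t)\leq B_{ik}(t)$ be the integral of $u_i$ over the exposed times up to $t$. Then
\begin{equation}\label{eq:slack}
\frac{S(t)}{1-\alpha}\geq(b-1)\big(V_i(t)-B_{ik}(t)\big)-Z(t).
\end{equation}
We show that $S(t)\geq0$ at every exposed time $t$. We use the identity $(b-1)(1-2\eps)-2\eps=c-1$.

Suppose that $k$ is a leader. Then $i$ is neither a critic of $k$ nor a mover. Hence $B_{ik}(t)\leq B_{ik}(s)+V_i(t)-V_i(s)\leq2\eps V_i(t)$. The right side of \eqref{eq:slack} is then at least $(c-1)V_i(t)\geq0$.

Suppose that $k$ is the champion. Then $B_{ik}(r)\leq2\eps V_i(r)$ and $i$ is not ripe. As $V_i-B_{ik}$ is non-decreasing, $V_i(t)-B_{ik}(t)\geq(1-2\eps)V_i(r)$. Also, $Z(t)\leq B_{ik}(r)+g_i(t)\leq(2\eps+c-1)V_i(r)$. The right side of \eqref{eq:slack} is again non-negative.

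The function $S$ is continuous and piecewise linear, and $S(0)=0$. It decreases only at exposed times, where it is non-negative. It is therefore never negative. \qed
\end{proof}

\begin{lemma}\label{lem:efficient}
\shield\ is $(\lambda/C)$-PEA, where $\lambda=c/(1+c\eps)$.
\end{lemma}

\begin{proof}
If some agent likes no item, then that agent cannot be improved and the claim is trivial. So let $m\geq j_0$. Say that a non-zero vector $w\geq0$ \emph{certifies} time $t$ if
\begin{equation}\label{eq:cert}
\sum_iw_iU_i(t)\geq\lambda\int_0^t\max_iw_iu_i.
\end{equation}
It suffices to certify time $m$. Indeed, $\eu_{ii}\geq U_i(m)/C$. Under any lottery, the $w$-weighted sum of expected utilities is then at most $\int_0^m\max_iw_iu_i\leq(C/\lambda)\sum_iw_i\eu_{ii}$. So some agent $i$ gets at most $(C/\lambda)\eu_{ii}$.

Suppose that time $m$ lies in the first epoch. Agent $i_0$ has been boosted since time $j_0-1+\eps$, so $U_{i_0}(m)\geq(1-\eps)bV_{i_0}(m)\geq\lambda V_{i_0}(m)$. This is \eqref{eq:cert}.

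In any later epoch, the champion has rate $b\geq\lambda$, so the left side of \eqref{eq:cert} grows at least as fast as the right side. We thus need only show that each new vector $w$ certifies the time $t$ at which it is chosen. Below, $r$ and $s$ are the starting times of the epoch and the phase that end at $t$.

In case (a), $\int_0^s\max_iw_iu_i\leq\sum_iw_iV_i(s)\leq n=\eps H(t)$. During $[s,t)$, the maximum is attained by a leader, so $\int_s^t\max_iw_iu_i\leq H(t)$. Leaders are boosted, so $\sum_iw_iU_i(t)\geq bH(t)$. As $b/(1+\eps)\geq\lambda$, we obtain \eqref{eq:cert}.

In case (b), let $A$ be the support of $w$, and let $Q=\sum_{i\in A}w_iU_i(t)$. All rates are at least $1$, so $Q\geq|A|\geq\eps n/2$. Each $i\in A$ is ripe, and therefore
\[
U_i(t)\geq V_i(r)+g_i(t)+bh_i(t)\geq c\,\big(V_i(r)+h_i(t)\big).
\]
Consider a time $y$ in any phase of the epoch, and let $s'$ be the start of that phase. An agent $i\in A$ who is not boosted at $y$ is eligible but is not a leader. Hence $w_iu_i(y)\leq u_i(y)/V_i(s')$, and this is at most $1/D$ times the integrand of $H$ in that phase. There are at most $J$ phases, and $H\leq n/\eps$ in each. We now bound separately the time before $r$, the boosted agents after $r$, and the other agents after $r$:
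\[
\int_0^t\max_iw_iu_i\leq\sum_{i\in A}w_i\big(V_i(r)+h_i(t)\big)+\frac{Jn}{\eps D}
\leq\frac Qc+\frac{\eps^2n}{2}\leq\Big(\frac1c+\eps\Big)Q=\frac Q\lambda.
\]
This is \eqref{eq:cert}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:shield}]
The quantity $n\lambda/C=c/((1+c\eps)(1+8b\eps))$ does not depend on $n$, and tends to $b$ as $\eps\to0$. Choose $\eps$ so that it is at least $b-\delta$, and let $n_0=\lceil2JR/\eps\rceil$. Lemmas~\ref{lem:feasible}, \ref{lem:fair} and \ref{lem:efficient} give the result. \qed
\end{proof}

We can now bound the efficiency that is lost by insisting on strategy-proofness. Let $\beta^*(n,\alpha)$ be the supremum of those $\beta$ for which an $\alpha$-EFA and $\beta$-PEA online mechanism exists.

\begin{corollary}\label{cor:gap}
For every fixed $\alpha\in(0,1)$,
\[
1-\alpha\leq\liminf_{n\to\infty}n(\beta^*-\beta_0)\leq\limsup_{n\to\infty}n(\beta^*-\beta_0)\leq\min\Big\{1,\frac{1-\alpha}{\alpha^2}\Big\}.
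\]
The ratio of the two outer bounds is less than $2.62$. It tends to $1$ as $\alpha\to0$ and as $\alpha\to1$.
\end{corollary}

\begin{proof}
As $n\beta_0\to1/\alpha$, the bounds follow from Theorems~\ref{thm:main} and~\ref{thm:shield}. Their ratio is $\min\{1/(1-\alpha),1/\alpha^2\}\leq(3+\sqrt5)/2$. \qed
\end{proof}

In short, strategy-proofness costs no efficiency under exact envy-freeness or with two agents. For each fixed $\alpha<1$, it costs an additive $\Theta(1/n)$ as $n$ grows.

\section{Conclusions}

Table~\ref{tab:results} collects our bounds on the best efficiency factor. Relaxing proportionality by a constant factor buys constant efficiency. Relaxing envy-freeness by a constant factor leaves efficiency of order $1/n$.

\begin{table}[h]
\centering
\caption{The best factor $\beta$ for online mechanisms, where $\beta_0=1/(1+(n-1)\alpha)$. Key: $\star$ means fixed $\alpha<1$ and $n\to\infty$.}
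\label{tab:results}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}\hline
requirement & achievable & upper bound\\ \hline
SP and $\alpha$-EFA & $\beta_0$ & $\beta_0$\\ \hline
$\alpha$-EFA, with $n=2$ or $\alpha=1$ & $\beta_0$ & $\beta_0$\\ \hline
$\alpha$-EFA & $\beta_0$ & $\min\{\beta_0/\alpha,\ (1+\alpha)/(1+\alpha n)\}$\\ \hline
$\alpha$-EFA$^\star$ & $\beta_0+(1-\alpha-o(1))/n$ & $\beta_0+\min\{1,(1-\alpha)/\alpha^2\}/n$\\ \hline
$\alpha$-PROP, with or without SP & $1-(n-1)\alpha/n$ & $1-(n-1)\alpha/n$\\ \hline
\end{tabular}
\end{table}

We have not determined $\beta^*(n,\alpha)$ exactly for $n\geq3$ and $\alpha<1$, and the gap in Corollary~\ref{cor:gap} remains open. Our value of $n_0$ in Theorem~\ref{thm:shield} is very large, and we do not know whether $\beta_0$ can be beaten with three agents. It would also be interesting to find the trade-off under the weaker notion of online strategy-proofness from \cite{aw}.

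\begin{thebibliography}{9}

\bibitem{aagw}
Aleksandrov, M., Aziz, H., Gaspers, S., Walsh, T.: Online fair division: analysing a food bank problem. In: IJCAI (2015). arXiv:1502.07571

\bibitem{aw}
Aleksandrov, M., Walsh, T.: Strategy-proofness, envy-freeness and Pareto efficiency in online fair division with additive utilities. arXiv:2006.15900 (2020)

\bibitem{bggj}
Banerjee, S., Gkatzelis, V., Gorokh, A., Jin, B.: Online Nash social welfare maximization with predictions. In: SODA (2022). arXiv:2008.03564

\bibitem{bkppz}
Benad\`e, G., Kazachkov, A.M., Procaccia, A.D., Psomas, A., Zeng, D.: Fair and efficient online allocations. Operations Research 72(4), 1438--1452 (2024)

\bibitem{ctw}
Cohen, S., Teh, N., Wooldridge, M.: Online fair division under an oblivious adversary. arXiv:2609.28333 (2026)

\bibitem{gpt}
Gkatzelis, V., Psomas, A., Tan, X.: Fair and efficient online allocations with normalized valuations. In: AAAI (2021). arXiv:2009.12405

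\bibitem{nt}
Neoh, T.Y., Teh, N.: Closing gaps in online fair division. arXiv:2609.05310 (2026)

\bibitem{ylgk}
Yang, Z., Liao, L., Gao, Y., Kroer, C.: Online fair allocation with best-of-many-worlds guarantees. arXiv:2408.02403 (2024)

\bibitem{zp}
Zeng, D., Psomas, A.: Fairness-efficiency tradeoffs in dynamic fair division. In: EC (2020). arXiv:1907.11672

\end{thebibliography}

\end{document}
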